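\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\Hyp}{\mathbb H}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Ft}{\mathcal F^{\theta}_p}
\newcommand{\oB}{\overline B}
\newcommand{\tO}{\widetilde O}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Between the Blessing and the Curse of Curvature:\\
How Much Horospherical Convexity Do Higher-Order Methods Need?}
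\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $p$-th-order oracle complexity, for fixed $p\ge2$, on hyperbolic space of curvature $-\kappa^2$. Let $R$ bound the initial distance to the minimizer, and let $r=\kappa R$ be large. Han (2026) showed that curvature helps strongly horospherically ($h$-)convex objectives, while strongly geodesically ($g$-)convex objectives with condition parameter $Q_p\asymp r^p$ need $\Omega(r/\log r)$ queries. We join the two classes by putting weight $\theta$ on the horospherical lower model and weight $1-\theta$ on the geodesic one.

When $Q_p$ is a large constant multiple of $r^p$ and the relative accuracy is fixed, $O(\theta^{-1}\log(1+\theta r/\log r))$ queries suffice. For $\theta\le\bar\theta<1/2$ we prove a lower bound that matches this up to a doubly logarithmic factor, and up to a constant when $\theta=O(\log r/r)$. It holds for randomized methods in every dimension $n\ge2$. For $\theta\ge1/2$ the complexity is bounded.

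In particular, Han's lower bound cannot be improved, even by its logarithm. At fixed relative accuracy, the $g$-convex complexity remains $\Theta(r/\log r)$ up to $Q_p=r^{(3p-1)/2-\gamma}$, for any small fixed $\gamma>0$. His upper bound needs much less than $h$-convexity: for every $Q_p$ and every accuracy, any fixed $\theta>0$ gives his curvature-adaptive rate up to logarithmic factors.
\end{abstract}

\section{Introduction}

Negative curvature has opposite effects on two notions of convexity. It obstructs acceleration for $g$-convex objectives \citep{HM21,CB22,CB23}. For $h$-convex objectives on hyperbolic space, it allows the minimizer to be localized to the curvature scale in $O(\log r)$ queries \citep{CK25}. \citet{Han26} established both effects for oracles of order $p\ge2$. With $Q_p=L_pR^{p-1}/\mu$, his $h$-convex method needs about $(Q_p/r^{p-1})^{2/(3p+1)}$ queries. His $g$-convex hard family has $Q_p\asymp r^p$ and forces every deterministic method to make $\Omega(r/\log r)$ queries.

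We ask how far these two results can be pushed. For the upper bound, the question is how much of the horospherical hypothesis is needed. For the lower bound, it is whether $r/\log r$ is the true order and whether randomization helps; Han lists both as open. The two convexity notions are defined by two lower models at each point, so we treat the questions together by assuming only a weighted average of the models. The weight $\theta$ of the horospherical model runs from $0$, which is $g$-convexity, to $1$, which is $h$-convexity.

\paragraph{Main results.}
Up to logarithms, the curvature parameter $r$ is replaced by $\min\{r,1/\theta\}$. More precisely, take $Q_p$ to be a large constant multiple of $r^p$ and fix the relative accuracy. A deterministic method then needs $O(T_\theta(r))$ queries (Theorem~\ref{thm:balanced}), where
\begin{equation}\label{eq:T}
T_\theta(r)=\frac1\theta\log\Bigl(1+\frac{\theta r}{\log r}\Bigr),
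\qquad T_0(r)=\frac r{\log r}.
\end{equation}
For $\theta\le\bar\theta<1/2$, no randomized method improves on this by more than a factor of order $\log\log(e^e+\theta r/\log r)$ (Theorem~\ref{thm:lower}). There are therefore two thresholds. The full $g$-convex cost persists exactly as long as $\theta=O(\log r/r)$. The cost is unbounded in $r$ for each fixed $\theta<1/2$, and bounded for $\theta\ge1/2$.

The method also works beyond this scaling. For every fixed $\theta>0$ it attains Han's $h$-convex rate up to logarithms, for all $Q_p$ and all accuracies (Theorem~\ref{thm:general}). On the whole $g$-convex class it matches his lower bound up to a constant for $r^p\lesssim Q_p\le r^{(3p-1)/2-\gamma}$ (Theorem~\ref{thm:g} and Corollary~\ref{cor:tight}).

\paragraph{Relation to prior work.}
The closest work is \citet{Han26}. We use his $g$-convex class and oracle model, and we call his bounded-curvature method on balls of radius $O(1/\kappa)$. The order $r/\log r$ appears in the first-order lower bounds of \citet{HM21} and \citet{CB22}, which gradient descent matches only up to logarithms. For nonsmooth first-order problems in high dimension, \citet{Cri26} and \citet{Wu26} recently removed the logarithm from the lower bound. Our results show that under higher-order smoothness it belongs to the answer. We know of no earlier complexity bounds for $0<\theta<1$. Appendix~\ref{app:related} gives the sources of the techniques.

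\section{Problem formulation and oracle model}

\subsection{The interpolating convexity condition}

Let $\Hyp^n_\kappa$, $n\ge2$, be hyperbolic space of curvature $-\kappa^2$. We write $[x,y]$ for a geodesic segment and $\oB(x,t)$ for a closed ball. The tensor $\nabla^kf$ is the ordered $k$-th covariant derivative. Its norm is the operator norm, and its Lipschitz constant is defined through parallel transport along geodesics.

For $v=\grad f(y)$, the geodesic and horospherical lower models at $y$ are
\[
m^{\rm g}_y(x)=\langle v,\Log_yx\rangle+\frac\mu2d(x,y)^2,\qquad
m^{\rm h}_y(x)=\frac\mu2d\bigl(\Exp_y(-v/\mu),x\bigr)^2-\frac{\norm v^2}{2\mu}.
\]

\begin{definition}[Strong $\theta$-convexity]
Let $\theta\in[0,1]$. A differentiable function $f$ is $\mu$-strongly $\theta$-convex on a ball $X$ if
\begin{equation}\label{eq:theta}
f(x)-f(y)\ge(1-\theta)\,m^{\rm g}_y(x)+\theta\,m^{\rm h}_y(x)\qquad(x,y\in X).
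\end{equation}
\end{definition}

Triangle comparison gives $m^{\rm g}_y\le m^{\rm h}_y$, so the condition becomes stronger as $\theta$ grows. It always implies $\mu$-strong $g$-convexity. In Euclidean space it does not depend on $\theta$.

\subsection{The optimization class and the oracle}

Fix $p\ge2$ and a point $x_0$, and put $X=\oB(x_0,2R)$ and $U=\oB(x_0,10R)$. The class $\Ft$ consists of the functions $f$, defined near $U$, such that:
\begin{itemize}
\item $f$ is $\mu$-strongly $\theta$-convex on $X$;
\item $\nabla^pf$ is $L_p$-Lipschitz on $U$;
\item the minimizer $x^\star$ of $f$ over $X$ satisfies $d(x_0,x^\star)\le R$.
\end{itemize}
The class $\mathcal F^0_p$ is exactly the $g$-convex class of \citet{Han26}. The class $\mathcal F^1_p$ differs from his $h$-convex class only in the working region, which he centers at $x^\star$.

A query at $x\in U$ returns $f(x),\nabla f(x),\dots,\nabla^pf(x)$. The class parameters are known, and only queries are counted. An $\eps$-solution is a point with $f(x)-f^\star\le\eps$, where $f^\star=f(x^\star)$. We write
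\[
r=\kappa R,\qquad Q_p=\frac{L_pR^{p-1}}\mu,\qquad
\overline Q_p=\frac{Q_p}{r^{p-1}},\qquad
\zeta=\min\Bigl\{r,\frac1\theta\Bigr\},\qquad\omega=\frac2{3p+1}.
\]
No constant in this paper depends on $n$, $r$ or $\theta$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Normalization and Busemann functions}

In all proofs we rescale the metric and the objective so that $\kappa=\mu=1$. Then $R=r$ and $\overline Q_p=L_p$. For $x\in X$, strong convexity gives $d(x,x^\star)\le\norm{\grad f(x)}$ and $\frac12d(x,x^\star)^2\le f(x)-f^\star\le\frac12\norm{\grad f(x)}^2$.

Let $v=\grad f(y)\ne0$ and $d=d(x,y)$, and let $\alpha$ be the angle between $-v$ and $\Log_yx$. The Busemann function of the ray from $y$ in the direction $-v$ takes at $x$ the value
\begin{equation}\label{eq:b}
b=\log(\cosh d-\sinh d\cos\alpha)=\log\bigl(e^{-d}+2\sinh d\,\sin^2(\alpha/2)\bigr).
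\end{equation}
In particular,
\begin{equation}\label{eq:angle}
1-\cos\alpha\le3e^{b-d}\qquad\text{if }d\ge1.
\end{equation}
By \citet[Lemma~4.1 and its proof]{Han26} and \citet[Lemma~2]{CK25}, respectively,
\begin{equation}\label{eq:sandwich}
\norm v\,b\le m^{\rm h}_y(x)\le\norm v\,b+\tfrac12d^2.
\end{equation}
Hence every $f\in\Ft$ satisfies
\begin{equation}\label{eq:weak}
f(x)-f(y)\ge\norm v\bigl(\theta b-(1-\theta)d\bigr)\qquad(x,y\in X).
\end{equation}

\section{Main results}

The class $\Ft$ is empty unless $Q_p\ge c_pr^p$ (Lemma~\ref{lem:derivatives}). The scaling $Q_p\asymp r^p$ therefore isolates the cost of curvature from that of poor conditioning. Table~\ref{tab} summarizes the results at this scaling.

\begin{table}[ht]
\centering
\caption{Orders of the query bounds for $Q_p=\Lambda r^p$, with $\Lambda$ a large constant, at fixed relative accuracy. The lower bound for $\theta=0$ and deterministic methods is due to \citet{Han26}.}
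\label{tab}
\begin{tabular}{lll}
\toprule
Horospherical weight & Lower bound (randomized) & Upper bound (deterministic)\\
\midrule
$0\le\theta\le\log r/r$ & $r/\log r$ & $r/\log r$\\
$\theta=r^{-s}$, fixed $s\in(0,1)$ & $r^s\log r/\log\log r$ & $r^s\log r$\\
fixed $\theta\in(0,1/2)$ & $\log r/\log\log r$ & $\log r$\\
$1/2\le\theta\le1$ & & $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Upper bounds}

\begin{theorem}[Upper bound at the scaling $Q_p\asymp r^p$]\label{thm:balanced}
Fix $p\ge2$, $\Lambda>0$ and $\eps_0\in(0,1/4]$. Let $r$ be sufficiently large, $Q_p\le\Lambda r^p$ and $\theta\in[0,1]$. A deterministic method returns an $\eps_0\mu R^2$-solution for every $f\in\Ft$ after $O_{p,\Lambda,\eps_0}(T_\theta(r))$ queries. If $\theta\ge1/2$, then $O_{p,\Lambda,\eps_0}(1)$ queries suffice.
\end{theorem}

\begin{theorem}[Upper bound for all condition parameters]\label{thm:general}
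Fix $p\ge2$. Let $r$ be sufficiently large, $\theta\in[0,1]$ and $\eps>0$. A deterministic method returns an $\eps$-solution for every $f\in\Ft$ after
\[
\tO_p\Bigl(\zeta+\bigl(\zeta^p\,\overline Q_p\bigr)^{2/(3p+1)}\Bigr)
+O_p\bigl(\log\log(e^e+\mu R^2/\eps)\bigr)
\]
queries, where $\tO$ hides powers of $\log\overline Q_p$.
\end{theorem}

For fixed $\theta>0$ the first term is $\tO(\overline Q_p^{\,2/(3p+1)})$, the rate that \citet[Theorem~3.2]{Han26} obtains from full $h$-convexity. For $\theta=0$ it is $\tO(r+(rQ_p)^{2/(3p+1)})$. When the term $r$ dominates, the hidden logarithms can be replaced by a logarithmic gain.

\begin{theorem}[Growing-curvature $g$-convex upper bound]\label{thm:g}
Fix $p\ge2$ and $\gamma\in(0,1/2)$. Let $r$ be sufficiently large and $Q_p\le r^{(3p-1)/2-\gamma}$. A deterministic method returns an $\eps$-solution for every $f\in\mathcal F^0_p$ after
\[
O_{p,\gamma}\bigl(r/\log r+\log\log(e^e+\mu R^2/\eps)\bigr)
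\]
queries.
\end{theorem}

\subsection{Lower bound}

\begin{theorem}[Randomized lower bound]\label{thm:lower}
Fix $p\ge2$ and $\bar\theta\in(0,1/2)$. There are $c,\Lambda_0,r_0>0$, depending only on $p$ and $\bar\theta$, with the following property. Let $n\ge2$, $r\ge r_0$, $Q_p\ge\Lambda_0r^p$ and $\theta\in[0,\bar\theta]$. For every randomized method making at most
\[
\frac{c\,T_\theta(r)}{\log\log(e^e+\theta r/\log r)}
\]
queries, there is $f\in\Ft$ on which its output satisfies $f(\widehat x)-f^\star>\mu R^2/4$ with probability at least $1-1/r$. This holds even if queries may be made anywhere in $\Hyp^n_\kappa$ and return the germ of $f$.
\end{theorem}

Since $\Ft\subseteq\mathcal F_p^0$, Theorem~\ref{thm:g} and Theorem~\ref{thm:lower} with $\bar\theta=1/4$ give the following.

\begin{corollary}[The logarithm is exact]\label{cor:tight}
Fix $p\ge2$ and $\gamma\in(0,1/2)$, and let $r$ be sufficiently large. Suppose that
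\[
\Lambda_0r^p\le Q_p\le r^{(3p-1)/2-\gamma},\qquad
e^{-r}\le\frac{\eps}{\mu R^2}\le\frac14,\qquad 0\le\theta\le\frac{\log r}r.
\]
In every dimension $n\ge2$, the deterministic and bounded-error randomized complexities of $\Ft$ are both $\Theta_{p,\gamma}(r/\log r)$.
\end{corollary}

\section{Upper bounds by following a penalty path}

The three upper bounds come from one method, which follows the minimizers of $f+e^{-s}\cosh d(x_0,\cdot)$ as $s$ increases. This path can bend only where the gradient norm falls. The method predicts along the gradient ray and then corrects locally.

\subsection{Lower derivatives and the penalty path}

The definition of $\Ft$ bounds no derivative of order below $p+1$. Curvature supplies these bounds.

\begin{lemma}[Lower derivatives]\label{lem:derivatives}
Let $r\ge1$, $f\in\Ft$ and $M=5\cdot2^pL_p$. Then $\norm{\nabla^kf}\le M$ on $X$ for $1\le k\le p$, and $M\ge r$.
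\end{lemma}

\begin{proof}
In curvature $-1$ the Ricci identity reads
\[
\nabla^3f[u,v,w]-\nabla^3f[v,u,w]=\langle v,w\rangle\,df(u)-\langle u,w\rangle\,df(v).
\]
Differentiate it covariantly $k-1$ times, and take $v=w$ to be a unit vector orthogonal to $u$. This gives $\norm{\nabla^kf}\le2\norm{\nabla^{k+2}f}$ almost everywhere for $1\le k\le p-1$. Here $\nabla^{p+1}f$ is a weak derivative, of norm at most $L_p$. Thus $\norm{\nabla^{p-1}f}\le2L_p$ on $U$. Taylor's formula for $\nabla^{p-1}f$ along segments of length one gives $\norm{\nabla^pf}\le4L_p+L_p/2$ on $X$. The other orders follow in steps of two. Finally, some point of $X$ is at distance at least $r$ from $x^\star$, and the gradient there has norm at least $r$.
\end{proof}

We may assume $x^\star\ne x_0$. Let $V=\cosh d(x_0,\cdot)$. Then $\Hess V=V\,\mathrm{Id}$ and $\norm{\grad V}\le V$. Hence every covariant derivative of $V$ has norm at most $V$, and $\log V$ is $1$-Lipschitz. For real $s\le s'$ define
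\begin{gather*}
\Phi_s=f+e^{-s}V,\qquad y(s)=\operatorname*{arg\,min}_X\Phi_s,\qquad t(s)=d(x_0,y(s)),\\
G(s)=\norm{\grad f(y(s))},\qquad\rho(s,s')=\log\frac{G(s)}{G(s')}.
\end{gather*}

\begin{lemma}[Penalty path]\label{lem:path}
Let $s<s'$. Write $y,t,G$ and $y',t',G'$ for the quantities at $s$ and $s'$, and put $\rho=\rho(s,s')$. Let $0<\nu\le1/16$.
\begin{enumerate}
\item[(i)] We have $0<t\le d(x_0,x^\star)$ and $G=e^{-s}\sinh t$. The vector $-\grad f(y)$ points directly away from $x_0$.
\item[(ii)] We have $t\le t'$, $d(y,y')\le s'-s$, $0\le\rho\le s'-s$ and $f(y)-f(y')\ge G'(t'-t)$.
\item[(iii)] If $\sinh t\ge1/\nu$, then $t'-t\ge s'-s-\rho-\nu$.
\item[(iv)] Suppose also that $s'-s\ge1$ and $\rho+\nu\le1/2$. Then the angle between $-\grad f(y)$ and $\Log_yy'$ is at most $C\sqrt{\rho+\nu}$. So is the distance from $y$ to the point of $[x_0,y']$ at distance $t$ from $x_0$.
\end{enumerate}
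\end{lemma}

\begin{proof}
A point farther from $x_0$ than $x^\star$ has a larger value of $\Phi_s$ than $x^\star$. So $y$ is interior to $X$, and $\grad\Phi_s(y)=0$ gives (i).

Adding $\Phi_s(y)\le\Phi_s(y')$ and $\Phi_{s'}(y')\le\Phi_{s'}(y)$ gives $t\le t'$, and hence $\rho\le s'-s$. Differentiating the optimality condition gives
\[
(\Hess f+e^{-s}V\,\mathrm{Id})\,\dot y=e^{-s}\grad V,
\]
so $\norm{\dot y}\le1$. The convex function $f+G\,d(x_0,\cdot)$ is stationary at $y$, and likewise for $G'$ and $y'$. Therefore
\[
G'(t'-t)\le f(y)-f(y')\le G(t'-t).
\]
This gives $G'\le G$ if $t'>t$, and (i) gives it if $t'=t$. This proves (ii).

By (i), $\log\sinh t'-\log\sinh t=s'-s-\rho$. Since $-\log(1-e^{-2t})\le\nu$, (iii) follows.

For (iv), put $d=d(y,y')$ and let $\alpha$ be the angle in question. By (i), it is the exterior angle at $y$ of the triangle $x_0yy'$. By (ii) and (iii), $d\ge1/2$ and $t'\ge t+d-\rho-\nu$. The law of cosines gives
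\[
1-\cos\alpha=\frac{\cosh(t+d)-\cosh t'}{\sinh t\sinh d}
\le(\rho+\nu)(1+\coth t\coth d)\le6(\rho+\nu).
\]
The angle $\beta$ at $x_0$ is acute because $d\le t'$. The law of sines gives $\sin\beta=\sin\alpha\sinh d/\sinh t'\le C\alpha e^{-t}$. The distance in question is at most $\beta\sinh t\le C\alpha$.
\end{proof}

\subsection{Prediction and correction}

Fix a stopping level $g\in(0,M]$ and a tolerance $\nu\in(0,1/16]$. Put
\[
\delta=\nu g/M,\qquad s_1=\log\bigl(1/(\nu g)\bigr).
\]
A \emph{state} is a pair $(s,x)$ with $d(x,y(s))\le\delta$. The values of $f$ at $x$ and $y(s)$ then differ by at most $\nu g$, and so do the gradients after parallel transport. A state is \emph{active} if $\norm{\grad f(x)}>2g$. An active state has $G(s)\ge g$, and if $s\ge s_1$ it has $\sinh t(s)\ge1/\nu$. Its \emph{prediction of length $\ell$} is
\[
z_\ell=\Exp_x\bigl(-\ell\grad f(x)/\norm{\grad f(x)}\bigr).
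\]

\begin{lemma}[Prediction]\label{lem:predict}
Let $(s,x)$ be active, $s\ge s_1$ and $\ell\ge1$.
\begin{enumerate}
\item[(a)] We have $d(z_\ell,y(s+\ell))\le Ce^\ell\sqrt{\rho(s,s+\ell)+\nu}$.
\item[(b)] If $\theta\ge16\nu$ and $\rho(s,s+4\ell)\le\nu$, then $d(z_\ell,y(s+\ell))\le C(\sqrt\nu+e^{-2\ell})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\rho=\rho(s,s+\ell)$. The distance is at most $2\ell+\delta$, so we may assume $\rho+\nu\le1/2$. By Lemma~\ref{lem:path}, the ray from $y(s)$ along $-\grad f(y(s))$ is, at time $\ell$, within $Ce^\ell\sqrt{\rho+\nu}$ of $y(s+\ell)$. The ray from $x$ differs from it by at most $\nu$ in initial position and $2\nu$ in initial velocity. Jacobi fields grow by a factor at most $Ce^\ell$, which proves (a).

(b) Let $w=y(s+4\ell)$, $d=d(x,w)$ and $v=\grad f(x)$. Lemma~\ref{lem:path} gives $4\ell-3\nu\le d\le4\ell+\nu$ and
\[
f(x)-f(w)\ge G(s)\bigl[e^{-\nu}(4\ell-2\nu)-\nu\bigr]\ge4\ell G(s)(1-2\nu)\ge(1-4\nu)\norm v\,d,
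\]
where the last step uses $\norm v\le(1+\nu)G(s)$. Now apply \eqref{eq:weak} with base point $x$ and test point $w$. It gives $\theta(b+d)\le4\nu d$, so $b\le-3d/4$. By \eqref{eq:angle}, the angle between $-v$ and $\Log_xw$ is at most $Ce^{-7d/8}\le Ce^{-3\ell}$. Thus $z_\ell$ is within $Ce^{-2\ell}$ of the point $z'\in[x,w]$ at distance $\ell$ from $x$.

Let $\Gamma$ be the unit-speed geodesic from $x_0$ to $w$. By Lemma~\ref{lem:path}(iv), the points $x$ and $y(s+\ell)$ are within $C\sqrt\nu$ of $\Gamma(t(s))$ and $\Gamma(t(s+\ell))$, respectively. Convexity of the distance between $[x,w]$ and $[\Gamma(t(s)),w]$ puts $z'$ within $C\sqrt\nu$ of $\Gamma(t(s)+\ell)$. Finally, $|t(s+\ell)-t(s)-\ell|\le2\nu$.
\end{proof}

A \emph{corrector} receives $s'$ and a starting point $z$. It \emph{succeeds} if it returns $x'\in\oB(x_0,2r-1)$ with
\begin{equation}\label{eq:test}
\norm{\grad\Phi_{s'}(x')}\le\tfrac\delta3e^{-s'}V(x').
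\end{equation}
One query checks this. On $\oB(x',1)$ we have $\Hess\Phi_{s'}\succeq e^{-s'-1}V(x')\,\mathrm{Id}$. So \eqref{eq:test} makes $\Phi_{s'}$ strictly increasing at distance $\delta$ along every geodesic from $x'$. A success therefore certifies that $(s',x')$ is a state.

We use the following case of \citet[Theorem~3.4]{Han26}. Let $\Delta\le6$ and $z\in\Hyp_1^n$. Suppose that $F$ is $\mu'$-strongly $g$-convex on $\oB(z,2\Delta)$, that its minimizer there is within $\Delta$ of $z$, and that $\nabla^pF$ is $L'$-Lipschitz on $\oB(z,10\Delta)$. Then a deterministic method finds a point within $\delta'$ of the minimizer using
\begin{equation}\label{eq:han}
\tO_p\bigl(1+(L'\Delta^{p-1}/\mu')^\omega\bigr)
\end{equation}
queries in $\oB(z,10\Delta)$. The hidden factors are polylogarithmic in $L'/\mu'$ and $1/\delta'$.

\begin{lemma}[Correction]\label{lem:correct}
Let $r\ge67$, let $(s,x)$ be active, and put $K=M/\norm{\grad f(x)}$. Suppose that $s'>s$, $\rho(s,s')\le1$ and $d(z,y(s'))\le\Delta\le6$.
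\begin{enumerate}
\item[(a)] An \emph{accelerated corrector of radius $\Delta$} succeeds after $\tO_p(1+(K\Delta^{p-1})^\omega)$ queries. The hidden factors are polylogarithmic in $1/\delta$.
\item[(b)] Put $q=CK\Delta^{p-1}$. An \emph{$m$-step local corrector} makes $m+1$ queries and succeeds if $q^m\le c\delta/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $H=e^{-s'}V(z)$ is known, and $H\ge cG(s')\ge c\norm{\grad f(x)}$. On $\oB(z,60)\subseteq\oB(x_0,2r-1)$, the function $\Phi_{s'}$ is $cH$-strongly $g$-convex. On this ball its Hessian and the Lipschitz constant of $\nabla^p\Phi_{s'}$ are bounded by $L'=M+CH\le CKH$. So \eqref{eq:test} holds whenever $d(x',y(s'))\le c\delta/K$. Since $K\le1/\delta$, part (a) follows from \eqref{eq:han}.

For (b) we use Han's nearest-feasible-point step. At a point $w$, let $\mathcal G$ be the covariant Taylor polynomial of degree $p-1$ of $\grad\Phi_{s'}$. Move to a point $w^+$ nearest to $w$ that satisfies
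\[
\norm{\mathcal G(\Log_ww^+)}\le L'd(w,w^+)^p/p!.
\]
Suppose $d=d(w,y(s'))\le\Delta$. By Taylor's formula $y(s')$ is feasible, so $w^+$ exists and $d(w,w^+)\le d$. Taylor's formula also gives $\norm{\grad\Phi_{s'}(w^+)}\le2L'd^p/p!$. Strong convexity yields
\begin{equation}\label{eq:local}
d(w^+,y(s'))\le CKd^p\le qd.
\end{equation}
Iterate $m$ times from $z$.
\end{proof}

The method may call a corrector when the hypotheses of the lemma fail. A corrector therefore reports failure if it is about to exceed its query budget, to query outside $\oB(x_0,2r-1)$, or to take an undefined step.

A \emph{unit step} from an active state calls the accelerated corrector on $(s+1,z_1)$ with radii $\sqrt\nu,2\sqrt\nu,4\sqrt\nu,\dots$ until it succeeds. Since $d(z_1,y(s+1))\le3$ and $\rho(s,s+1)\le1$, this happens at a radius at most $6$. If $s\ge s_1$, Lemma~\ref{lem:predict}(a) bounds the final radius by $C\sqrt{\rho(s,s+1)+\nu}$.

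\subsection{The method and its query count}

\begin{algorithm}[ht]
\caption{Penalty-path method}\label{alg}
\begin{algorithmic}
\Require $g$, $\nu$, an integer $\ell_0\ge1$, and a trial corrector
\State Throughout, \textbf{return} $x$ as soon as the current state is not active
\State $(s,x)\gets(\log(\delta/M),x_0)$, \quad $\ell\gets\ell_0$
\State Take unit steps until $s\ge s_1$
\Loop
\State \emph{Trial:} call the trial corrector on $(s+\ell,z_\ell)$
\If{it succeeds} move to the new state and set $\ell\gets2\ell$
\ElsIf{$\ell>\ell_0$} set $\ell\gets\ell/2$
\Else\ \emph{crawl:} take $\ell_0$ unit steps
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The initial pair in Algorithm~\ref{alg} is a state because $t(s)\le Me^s$. The method takes $O(\log(1/\delta))$ unit steps before the loop.

\begin{proposition}[Number of trials]\label{prop:count}
Let $g'\ge g$, $A\ge e$ and $I=\{s\ge s_1:g'\le G(s)\le Ag'\}$. The interval $I$ has length at most $S=\min\{r,Ag'\}+\log A+1$. The number of trials made with $s\in I$ is
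\begin{equation}\label{eq:count1}
O(S/\ell_0+\log r).
\end{equation}
Suppose that every trial with $\rho(s,s+4\ell)\le\nu$ succeeds, and put $N=\lceil\nu^{-1}\log A\rceil$. Then this number is also
\begin{equation}\label{eq:count2}
O\Bigl(N+N\log\Bigl(1+\frac S{N\ell_0}\Bigr)+\log r\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
For $s<s'$ we have $t(s')-t(s)\le r$ and
\[
t(s')-t(s)\le d(x_0,x^\star)-t(s)\le d(y(s),x^\star)\le G(s).
\]
Lemma~\ref{lem:path}(iii) now bounds the length of $I$.

Active states in the loop have $0\le s+\log g\le r$, so every trial has $\ell\le\max\{\ell_0,2r\}$. Hence the halvings in $I$ outnumber the successes in $I$ by at most $O(\log r)$. It remains to count the \emph{advances}, that is, the successes and crawls. Each increases $s$ by at least $\ell_0$, which proves \eqref{eq:count1}.

For \eqref{eq:count2}, cut $I$ into $N$ intervals on each of which $\log G$ falls by at most $\nu$. Consider one of them, of length $S_i$, and let $E$ be the distance from $s$ to its right endpoint. Every trial with $\ell\le E/4$ succeeds. So $\ell$ doubles as long as $\ell\le E/8$, and this lasts for $O(1+\log(1+S_i/\ell_0))$ trials. Once $\ell>E/8$, this inequality persists, because a halving requires $\ell>E/4$. Each later advance multiplies $E$ by at most $7/8$, and it leaves the interval if $E<\ell_0$. Thus $O(1+\log(1+S_i/\ell_0))$ advances start in the interval. Sum over the intervals and use concavity of the logarithm.
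\end{proof}

\begin{lemma}[Amortized correction]\label{lem:amortize}
Let $g=1/2$ and $1/\nu=O(r)$. Suppose that, for every $g'\ge g$, the loop makes $\tO(\min\{g',1/\nu\})$ unit steps from states with $G(s)\in[g',eg']$. Then all unit steps together cost
\begin{equation}\label{eq:amortize}
\tO_p\bigl(\nu^{-1}+(\nu^{-p}M)^\omega\bigr)
\end{equation}
queries, where $\tO$ hides powers of $\log M$. The same holds with trials in place of unit steps, if they use the accelerated corrector of radius $C\sqrt\nu$.
\end{lemma}

\begin{proof}
Fix $g'$, and put $k_0=\min\{g',1/\nu\}$ and $\eta=(p-1)\omega/2<1$. Let $\rho_1,\dots,\rho_k$ be the falls of $\log G$ over the unit steps in question. Then $k=\tO(k_0)$ and $\sum_i\rho_i\le2$. By concavity,
\[
\sum_i(\rho_i+\nu)^\eta\le k^{1-\eta}(2+k\nu)^\eta=\tO(k_0^{1-\eta}).
\]
These states have $K\le2M/g'\le2M/k_0$. By Lemma~\ref{lem:correct}(a), the steps cost $\tO(k_0+M^\omega k_0^{1-\eta-\omega})$ queries, and $1-\eta-\omega=p\omega$. There are $O(\log M)$ ranges to sum over. The unit steps before the loop cost $\tO(M^\omega)$. For trials, take $\rho_i=0$.
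\end{proof}

\subsection{Proofs of the upper bounds}

When $g=1/2$, the method stops within distance $1$ of $x^\star$, and we add a \emph{final phase}. By \eqref{eq:han}, another $\tO(M^\omega)$ queries reduce the distance $d$ to $c/M$. We then apply the local step of Lemma~\ref{lem:correct} to $f$ itself. As in \eqref{eq:local}, each step replaces $d$ by at most $CMd^2$. Since $f-f^\star\le Md^2/2$, an $\eps$-solution is reached after $O_p(\log\log(e^e+1/\eps))$ steps.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $g=1/2$, $\nu=c/\zeta$ and $\ell_0=\lceil\log(1/\nu)\rceil$. Trials use the accelerated corrector of radius $C\sqrt\nu\le6$. If $\theta\ge1/r$, then $\theta\ge16\nu$, and Lemma~\ref{lem:predict}(b) shows that every trial with $\rho(s,s+4\ell)\le\nu$ succeeds.

Apply Proposition~\ref{prop:count} with $A=e$, using \eqref{eq:count1} always and \eqref{eq:count2} when $\theta\ge1/r$. It gives $\tO(\min\{g',\zeta\})$ trials with $G(s)\in[g',eg']$. A crawl has only $\ell_0$ steps, so the same bound holds for unit steps. Lemma~\ref{lem:amortize} and the final phase finish the proof, since $r\le M=5\cdot2^p\,\overline Q_p$.
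\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:g}]
Here $M\le Cr^{(p+1)/2-\gamma}$. Put $\gamma'=\gamma/(3p)$, and take $g=1/2$, $\nu=r^{\gamma'-1}$ and $\ell_0=\lceil\gamma'\log r\rceil$. Trials use the $m$-step local corrector.

Consider a trial with $\ell=\ell_0$, $G(s)\ge1/\nu$ and $\rho(s,s+\ell_0)\le\nu$. By Lemma~\ref{lem:predict}(a), its error is at most $\Delta=Cr^{(3\gamma'-1)/2}$. Also $K\le2M\nu$. Therefore
\[
q=CK\Delta^{p-1}\le Cr^{-\gamma+(3p-1)\gamma'/2}\le Cr^{-\gamma/2}.
\]
Since $K/\delta$ is polynomial in $r$, a constant $m=m(p,\gamma)$ makes every such trial succeed.

By \eqref{eq:count1} with $g'=g$ and $A=2M$, all trials together cost $O(r/\log r)$ queries. A crawl that starts with $G(s)\ge1/\nu$ has $\rho(s,s+\ell_0)>\nu$, so there are at most $1+\nu^{-1}\log(2M)$ such crawls. The length bound in Proposition~\ref{prop:count} allows only $\tO(1/\nu)$ unit steps with $G(s)<1/\nu$, and only $O(g')$ with $G(s)\in[g',eg']$. Lemma~\ref{lem:amortize} therefore bounds the cost of the unit steps by
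\[
\tO\bigl(r^{1-\gamma'}+(r^pM)^\omega\bigr)=\tO\bigl(r^{1-\gamma'}+r^{1-\omega\gamma}\bigr)=o(r/\log r).
\]
The term $\tO(M^\omega)$ in the final phase is smaller still.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
Constants may now depend on $p,\Lambda,\eps_0$, so $M\asymp r$. Take $g=r\sqrt{\eps_0/2}$. The returned point satisfies $f-f^\star\le2g^2=\eps_0r^2$, and all active states have $K\le M/g=O(1)$. Take $\nu=c/\zeta$ and $\ell_0=\lceil\frac18\log(1/\nu)\rceil$, and use the $32$-step local corrector in trials.

For small $c$, this corrector succeeds from an error $C\nu^{1/8}$, because then $q\le\nu^{1/16}$ and $q^{32}\le\nu^2$, while $\delta/K$ is at least a fixed multiple of $\nu$. By Lemma~\ref{lem:predict}, a trial therefore succeeds in either of the following cases:
\[
\ell=\ell_0\text{ and }\rho(s,s+\ell_0)\le\sqrt\nu;\qquad\qquad
\theta\ge1/r\text{ and }\rho(s,s+4\ell)\le\nu.
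\]
The first case allows only $O(\nu^{-1/2})$ crawls. A unit step costs a power of $\log(1/\nu)$. So all unit steps cost $O(\zeta^{2/3})=O(T_\theta(r))$ queries.

To count trials, apply Proposition~\ref{prop:count} with $g'=g$ and $A=\max\{e,M/g\}$. The term $\log r$ is harmless because $T_\theta(r)\ge T_1(r)\ge c\log r$. If $\theta\le\log r/r$, then $\ell_0\ge c\log r$, and \eqref{eq:count1} gives $O(r/\log r)=O(T_\theta(r))$. Otherwise $N\asymp1/\theta$, and the remaining terms of \eqref{eq:count2} are
\[
O\bigl(\theta^{-1}[1+\log(1+\theta r/\ell_0)]\bigr)=O(T_\theta(r)).
\]
Indeed, $\ell_0\ge c\log r$ when $\theta\le r^{-1/2}$, and $\log(1+\theta r/\log r)\ge c\log r$ when $\theta>r^{-1/2}$.

Finally let $\theta\ge1/2$. Put $d_0=\eps_0r^2/M$ and $\ell=d_0^2/(4M)\le d_0$, both of order $r$. Suppose that $y\in X$ and $d=d(y,x^\star)\ge d_0$. Inequality \eqref{eq:weak} with weight $1/2$ gives
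\[
-d^2/2\ge f^\star-f(y)\ge\norm v(b-d)/2,
\]
so $d-b\ge d^2/M\ge4\ell$. By \eqref{eq:angle}, a step of length $\ell$ along $-v$ lands within $Ce^{-\ell}$ of the point of $[y,x^\star]$ at distance $\ell$ from $y$. Starting at $x_0$, at most $\lceil2r/\ell\rceil=O(1)$ such steps therefore reach $\oB(x^\star,d_0)$ without leaving $\oB(x_0,r+1)$. There $f-f^\star\le Md_0=\eps_0r^2$. Run this many steps, stopping early at a zero gradient or on leaving $X$, and return the best iterate in $X$.
\end{proof}

\section{Randomized lower bound}

This section proves Theorem~\ref{thm:lower}. Constants may depend on $p$ and $\bar\theta$, and $r$ is large. The hard objective is $\phi(\widetilde D)$, where $\widetilde D$ approximates the distance to a random point but reveals that point only one scale at a time. Its gradient rays eventually miss the minimizer. Inequality \eqref{eq:theta} allows this only if the slope falls in time, and the profile $\phi$ is designed to make it do so.

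\subsection{The radial profile}

Put $\sigma=4\log r$ and $P=\lfloor\min\{1/\theta,r/(20\sigma)\}\rfloor$. Let $N\ge1$ be the largest integer with $(5N)^N\le r/(4P\sigma)$, and put $q=5N$ and $J=PN$. With $Y=\theta r/\log r$, we have
\begin{equation}\label{eq:J}
J\ge c\,T_\theta(r)/\log\log(e^e+Y).
\end{equation}
Indeed, if $Y\le80$, then $P\ge cr/\log r\ge cT_\theta(r)$. Otherwise $P=\lfloor1/\theta\rfloor$ and $(5N+5)^{N+1}>Y/16$, which gives $N\ge c\log(1+Y)/\log\log(e^e+Y)$.

For $0\le m<P$, the $m$-th \emph{block} has base $B_m=r/2+m\sigma q^N$ and \emph{levels} $B_m+\sigma q^i$, $0\le i<N$. List all levels as $t_0>t_1>\dots>t_{J-1}$. They lie in $[r/2,3r/4]$, and consecutive levels differ by at least $\sigma$. Write $t_j'=t_j+2\log r$.

Put $c_*=\bar\theta+1/2<1$ and $\lambda=2\theta/c_*$. Then $\lambda\le4\theta$, and $\lambda$ is bounded away from $1$. Let $\lambda_j=\lambda$ if $t_j$ is the lowest level of its block, and $\lambda_j=\lambda/N$ otherwise. Define a smooth convex function $\psi$ on $[0,\infty)$ by these rules:
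\begin{itemize}
\item $\psi=0$ on $[0,1]$, and $\psi'$ rises to $12r/(1-c_*)$ on $[1,2]$;
\item on each $[t_j-2,t_j-1]$, $\psi'$ rises so that $\psi'(t_j-2)=(1-\lambda_j)\psi'(t_j-1)$;
\item $\psi'$ is constant elsewhere, and each rise uses one fixed smooth monotone step.
\end{itemize}
Set $\phi(t)=2t^2+\psi(t)$. For a differentiable function $F$ on $\Hyp^n$ or on the line, write
\[
\mathcal D_F(x,y)=F(x)-F(y)-\langle\grad F(y),\Log_yx\rangle.
\]

\begin{lemma}[Profile]\label{lem:profile}
On $[0,12r]$ we have $|\phi^{(k)}|\le Cr$ for $1\le k\le p+1$. If $1\le j<J$, $t_{j-1}-1\le t\le3r$ and $0\le\tau\le t_j'$, then
\begin{equation}\label{eq:profile}
\mathcal D_\psi(\tau,t)\ge2\theta\,\phi'(t)\,(t_j'-\tau).
\end{equation}
\end{lemma}

\begin{proof}
Each block multiplies $\psi'$ by at most $(1-\lambda)^{-2}$. Since $P\lambda\le4$, the total factor is bounded, and the derivative bounds follow.

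On $[2,3r]$ we have $\psi'\ge c_*\phi'$, so $\lambda\psi'(t)\ge2\theta\phi'(t)$. It therefore suffices to prove
\[
\int_\tau^t\Bigl(1-\frac{\psi'(u)}{\psi'(t)}\Bigr)du\ge\lambda(t_j'-\tau).
\]
The integrand is nonnegative, and it is at least $\lambda_{j-1}$ for $u\le t_{j-1}-2$. Since $t_j'\le t_{j-1}-2$, this settles the case in which $t_{j-1}$ is lowest in its block.

Otherwise $t_j=B+\Delta$ and $t_{j-1}=B+q\Delta$, where $B$ is a base and $\Delta\ge\sigma$. The interval $[t_j',t_{j-1}-2]$ has length at least $(q-2)\Delta\ge3N\Delta$. It contributes at least $3\lambda\Delta\ge\lambda(t_j'-B)$. For $u\le B$ the integrand is at least $\lambda$, which contributes a further $\lambda(B-\tau)_+$.
\end{proof}

\subsection{A distance function that hides its center}

Use the upper half-space model. Write $h(x)$ for the height of $x$ and $|\cdot|$ for the Euclidean norm. Take $x_0=(0,e^{r-1})$. For $a\in\mathbb R$ let
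\[
\xi_a=(ae_1,0),\qquad z_a=(ae_1,1),\qquad d_a=d(\cdot,z_a),\qquad
V_a=\cosh d_a=\frac{|x-\xi_a|^2+1}{2h}.
\]
The function $\log|x-\xi_a|$ has gradient norm $h/|x-\xi_a|\le1$ and vanishes at $z_a$. Hence $d_a(x)\ge\log|x-\xi_a|$.

Let $u_0,\dots,u_{J-1}$ be independent and uniform on $[0,1/2]$, and put $a_j=\sum_{i<j}u_ie^{t_i}$. Then $0\le a_i-a_j\le e^{t_j}$ for $i>j$. The hidden point is $z=z_{a_J}$, and we write $D=d(\cdot,z)$. Moving horizontally and then vertically from $x_0$ shows that $D(x_0)\le r$.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $1\le j<J$ put
\[
\chi_j(x)=\chi\bigl(\log|x-\xi_{a_j}|-t_{j-1}\bigr),\qquad
K_j=\{x:|x-\xi_{a_j}|\le e^{t_{j-1}+1}\}.
\]
The function $\chi_j$ vanishes off $K_j$, and it equals $1$ near $K_{j+1}$. With $\chi_0=1$ and $\chi_J=0$, define
\begin{equation}\label{eq:hard}
\widetilde D=\sum_{j=1}^J(\chi_{j-1}-\chi_j)\,d_{a_j},\qquad f=\phi(\widetilde D).
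\end{equation}
The weights form a partition of unity. For $j<J$ the weight of $d_{a_j}$ vanishes near $z_{a_j}$, and $f=2D^2$ near $z$. So $f$ is smooth and nonnegative, with $f(z)=0$. Outside $K_j$, it depends only on $u_0,\dots,u_{j-1}$.

The \emph{index} of $x$ is the least $j\in\{1,\dots,J-1\}$ with $\chi_j(x)<1$. At a point without an index, $\widetilde D-D$ vanishes to infinite order.

\begin{lemma}[Gluing error]\label{lem:glue}
At a point $x$ of index $j$ we have $\min\{D,\widetilde D\}\ge t_{j-1}-1$ and
\begin{align}
\norm{\nabla^k(\widetilde D-D)}&\le Cr^{-4}\qquad(0\le k\le p+1),\label{eq:glue1}\\
\norm{\grad\widetilde D-\grad D}&\le Ce^{t_j-D(x)}.\label{eq:glue2}
\end{align}
Moreover, $\nabla^pf$ is $Cr$-Lipschitz on $U$.
\end{lemma}

\begin{proof}
If $\Hess F=F\,\mathrm{Id}$, then all covariant derivatives of $F$ are bounded by $\max\{|F|,\norm{\grad F}\}$. This applies to $V_a$, $1/h$ and $|x-\xi_a|^2/h$, each of which dominates the norm of its own gradient. By the chain rule, the derivatives of positive order of $\log|x-\xi_a|$ are bounded, and so are those of $d_a$ where $d_a\ge1$. Hence the $\chi_j$ have bounded derivatives. The same remark applies to $\partial_aV_a=(a-x^{(1)})/h$, where $x^{(1)}$ is the first coordinate of $x$. Its value and gradient are at most $|x-\xi_a|/h\le2V_a/|x-\xi_a|$. Since $\partial_ad_a=\partial_aV_a/\sqrt{V_a^2-1}$, we obtain
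\begin{equation}\label{eq:da}
\norm{\nabla^k\partial_ad_a}\le C/|x-\xi_a|\qquad(0\le k\le p+1,\ d_a\ge1).
\end{equation}

Let $x$ have index $j$, and put $\varrho=|x-\xi_{a_j}|>e^{t_{j-1}}$. At $x$, the function $\widetilde D$ agrees to infinite order with $(1-\chi_j)d_{a_j}+\chi_jd_{a_{j+1}}$. For $a\in[a_j,a_J]$ we have $\varrho/2\le|x-\xi_a|\le2\varrho$, so $d_a(x)\ge t_{j-1}-1$. Integrating \eqref{eq:da} in $a$ gives
\[
\norm{\nabla^k(d_a-D)}\le Ce^{t_j}/\varrho\le Cr^{-4}.
\]
This proves \eqref{eq:glue1}.

The curve $a\mapsto z_a$, $a\in[a_j,a_J]$, has length at most $e^{t_j}$ and stays at distance at least $D(x)-1$ from $x$. It therefore subtends an angle at most $e^{t_j}/\sinh(D(x)-1)$ at $x$. This bounds $\norm{\grad d_a-\grad D}$. The remaining term of $\grad\widetilde D-\grad D$ is $(d_{a_{j+1}}-d_{a_j})\grad\chi_j$, whose norm is at most $Ce^{t_j}h/\varrho^2$. Since $\cosh D(x)\le3\varrho^2/h$, \eqref{eq:glue2} follows.

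On $U$ we have $D\le11r$. Where $D\ge1$, the chain rule and Lemma~\ref{lem:profile} give $\norm{\nabla^{p+1}f}\le Cr$. Where $D\le1$, $f=2D^2$ is a fixed smooth function of $\cosh D$, so its derivatives are bounded.
\end{proof}

\subsection{Verification of strong $\theta$-convexity}

\begin{proposition}\label{prop:member}
For every outcome of the $u_i$, the function \eqref{eq:hard} is $1$-strongly $\theta$-convex on $X$.
\end{proposition}

\begin{proof}
Fix distinct $x,y\in X$. Write $d=d(x,y)$, $D_x=D(x)$, $D_y=D(y)\le3r$ and $v=\grad f(y)$. By \eqref{eq:glue1} and Lemma~\ref{lem:profile}, the gradient and Hessian of $f-\phi(D)$ have norm at most $Cr^{-3}$ on $X$. If $y=z$, both lower models equal $d^2/2$, and \eqref{eq:theta} follows from the $4$-strong convexity of $\phi(D)$. Assume now that $y\ne z$, so that $v\ne0$.

Let $\alpha$ and $\alpha_0$ be the angles that $\Log_yx$ makes with $-v$ and with $\Log_yz$. Let $b$ and $b_0$ be the corresponding values of \eqref{eq:b}. Put
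\[
E=b+d\cos\alpha,\qquad W=D_x-D_y+d\cos\alpha_0,\qquad\tau=\tfrac12(D_x+D_y-d).
\]
Busemann functions have Hessian between $0$ and $\mathrm{Id}$, so $0\le E\le d^2/2$. They are also $1$-Lipschitz, so $b_0\le D_x-D_y$ and $W\ge b_0+d\cos\alpha_0\ge0$. The triangle inequality gives $0\le\tau\le D_x$ and $D_y-\tau\le d$. By \eqref{eq:sandwich}, it suffices to prove
\begin{equation}\label{eq:goal}
\mathcal D_f(x,y)\ge\tfrac12d^2+\theta\norm v\,E.
\end{equation}
Put $Z=(t_j'-\tau)_+$ if $y$ has index $j$, and $Z=0$ if $y$ has no index.

\emph{Step 1: the cost of an inexact ray.} We claim that
\begin{equation}\label{eq:E}
E\le W+2Z+Cr^{-2}d^2.
\end{equation}
If $y$ has no index, then $\alpha=\alpha_0$ and $E\le W$. Otherwise Lemma~\ref{lem:glue} gives $|\alpha-\alpha_0|\le Ce^{t_j-D_y}\le Cr^{-4}$. For $d\le1$, the derivative of $E$ in $\alpha$ is $O(d^2)$, and the claim follows. For $d\ge1$, the second form of \eqref{eq:b} and the triangle inequality in $\mathbb R^2$ give
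\[
e^{b/2}\le e^{b_0/2}+e^{d/2}|\alpha-\alpha_0|
\le e^{(D_x-D_y)/2}\bigl(1+Cr^{-2}e^{t_j'-\tau}\bigr).
\]
Hence $b\le D_x-D_y+2Z+Cr^{-2}$. Also $d\,|\cos\alpha-\cos\alpha_0|\le Cr^{-4}d$. This proves \eqref{eq:E}.

\emph{Step 2: reduction to the profile.} We have
\[
\mathcal D_f(x,y)\ge\phi'(D_y)W+\mathcal D_\phi(D_x,D_y)-Cr^{-3}d^2,\qquad
\norm v\le\phi'(D_y)+Cr^{-3}.
\]
Together with \eqref{eq:E}, $\phi'(D_y)\le Cr$ and $\theta\le1/2$, these give
\[
\mathcal D_f(x,y)-\theta\norm vE\ge
\tfrac12\phi'(D_y)W+\mathcal D_\phi(D_x,D_y)-2\theta\phi'(D_y)Z-Cr^{-1}d^2.
\]
The first two terms on the right are linear in $\phi=2t^2+\psi$. The quadratic part contributes at least $\frac12\mathcal D_{2D^2}(x,y)\ge d^2$. So \eqref{eq:goal} holds for large $r$ once we show that
\begin{equation}\label{eq:last}
\tfrac12\psi'(D_y)W+\mathcal D_\psi(D_x,D_y)\ge2\theta\phi'(D_y)Z-Cr^{-1}d^2.
\end{equation}

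\emph{Step 3: the fall in slope.} The left side of \eqref{eq:last} is nonnegative, so assume $Z>0$. Then
\[
d\ge D_y-\tau\ge t_{j-1}-1-t_j'\ge2\log r-1.
\]
Since $b_0-d\le-2(D_y-\tau)$, inequality \eqref{eq:angle} gives $1-\cos\alpha_0\le Cr^{-4}$. Thus $W\ge2(D_x-\tau)-Cr^{-4}d$. Up to an error $Cr^{-3}d$, the left side of \eqref{eq:last} is therefore at least
\[
\psi(D_x)-\psi(D_y)+\psi'(D_y)(D_y-\tau)\ge\mathcal D_\psi(\tau,D_y),
\]
because $\psi$ is nondecreasing and $D_x\ge\tau$. Now apply \eqref{eq:profile} with $t=D_y$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:glue} and Proposition~\ref{prop:member}, every $f$ in \eqref{eq:hard} belongs to $\Ft$ when $Q_p\ge\Lambda_0r^p$. Condition on the random seed of the method. Let $x_1,\dots,x_T$ be its queries and $x_{T+1}$ its output, where $2T+2\le J-1$.

Let $\mathcal E_k$ be the event that $x_i\notin K_{2i}$ for all $i\le k$. The set $K_{2i}$ and the germs of $f$ outside it depend only on $u_0,\dots,u_{2i-1}$. By induction, the event $\mathcal E_{k-1}$, and the point $x_k$ on this event, are determined by $u_0,\dots,u_{2k-3}$.

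If $x_k\in K_{2k}$, then $a_{2k}$ is within $e^{t_{2k-1}+1}$ of the first coordinate of $x_k$. Given all the other variables, this confines $u_{2k-2}$ to an interval of length at most $2e\cdot e^{t_{2k-1}-t_{2k-2}}\le2er^{-4}$. Hence $\Pr(\mathcal E_{k-1}\setminus\mathcal E_k)\le11r^{-4}$. Since $J\le r$, we get $\Pr(\mathcal E_{T+1})\ge1-1/r$.

On $\mathcal E_{T+1}$ the output has an index. Lemma~\ref{lem:glue} then gives
\[
f(x_{T+1})-f^\star\ge2(r/2-1)^2>r^2/4.
\]
Averaging over the seed and the $u_i$ yields one instance on which this has probability at least $1-1/r$. By \eqref{eq:J}, $J\to\infty$ uniformly in $\theta$ as $r\to\infty$. So every $T\le J/3$ is admissible for large $r$, and \eqref{eq:J} gives the stated bound.
\end{proof}

\section{Discussion}

Both bounds account for the same resource, the fall of the gradient norm on the way to the minimizer. Under $g$-convexity, a turn of the penalty path through an angle $\alpha$ uses a relative fall of order $\alpha^2$. Most turns are therefore polynomially small in $r$, and a gradient ray is typically accurate for a distance of order $\log r$. A bounded number of higher-order steps restores the lost precision. This is the source of the logarithm in $r/\log r$.

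Under $\theta$-convexity, a ray that leaves the path uses a relative fall of order $\theta$, however small its initial error. At the scaling $Q_p\asymp r^p$ and fixed accuracy, only $O(1/\theta)$ such falls are available. The hard instances spend them in blocks, and a method passes at most two levels of a block with each query.

Three questions are left open. When $\theta r/\log r\to\infty$ and $\theta<1/2$, our bounds differ by a doubly logarithmic factor. We do not claim that the second term in the $\tO$ of Theorem~\ref{thm:general} is optimal. Finally, all our results concern constant curvature, and we do not know whether a fixed $\theta\in(0,1)$ gives curvature-independent acceleration on every Hadamard manifold.

\appendix
\section{Related work}\label{app:related}

\paragraph{Convexity notions.}
Horospherically convex functions were introduced by \citet{CK25} and, as Busemann subdifferentiable functions, by \citet{GLLN24}. For sets, the $\lambda$-convexity of \citet{BGR01} interpolates between the geodesic and horospherical notions through the curvature of the boundary. Condition \eqref{eq:theta} is different because it also constrains function values.

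\paragraph{Algorithms.}
Predictor--corrector path following is classical. Bounding its cost by the total bending of the path goes back at least to \citet{SSZ91}. Applying an accelerated Riemannian method on a sequence of small balls is an idea of \citet{MRP23}. Both correctors in Lemma~\ref{lem:correct} come from \citet{Han26}. The ingredients added here are the estimates for the $\cosh$ penalty path in Lemma~\ref{lem:path} and the long predictions of Lemma~\ref{lem:predict}.

\paragraph{Lower bounds.}
\citet{HM21} used hyperbolic divergence to hide a minimizer. They also showed that the first-order condition number must grow with the radius, of which Lemma~\ref{lem:derivatives} is a higher-order version. Masking a radial function from an exact oracle with smooth cutoffs is due to \citet{CB22}, and to \citet{Han26} at higher order. Their perturbations are chosen adaptively against a deterministic method. Ours are drawn in advance, and the profile $\phi$ keeps the result $\theta$-convex. The final probability argument follows the standard pattern in \citet{WS17}.

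\end{document}
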